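\documentclass[11pt]{article}
\usepackage[textwidth=6.5in,textheight=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bfe}{\mathbf e}
\newcommand{\bfx}{\mathbf x}
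\newcommand{\bfw}{\mathbf w}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\diag}{\mathsf{Diag}}
\DeclareMathOperator{\rank}{rank}

\title{\Large\bf Higher-Order Methods of Multipliers for Nonlinear Conic Programming: Instability and Its Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under constraint nondegeneracy and the strong second-order sufficient condition, the first-order and the second-order methods of multipliers converge locally with a fixed penalty parameter, whether or not strict complementarity holds.
In this paper, we ask if the same is true of the $q$th-order (Chebyshev--Schr\"oder) update of the multipliers for $q\ge3$.
It is true for nonlinear programming, but false for second-order cone programming.
For semidefinite programming we prove a dichotomy that covers every instance whose constraint matrix is nonzero at the solution.
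If the ranks of this matrix and of its multiplier fall short of strict complementarity by at most one, the method has order $q$. Otherwise, the update is unbounded on every neighborhood of the optimal multiplier, however large the penalty parameter is.
A sharp error estimate traces the instability to a spectral gap.
This gap can be widened without changing the solution of the subproblem, which gives a method of Q-order $q$ for all three classes of problems.
Each iteration requires one subproblem and one matrix factorization, and no rank identification.
\end{abstract}

{\small
\noindent{\bf Keywords.} method of multipliers, Chebyshev's method, convergence rate, strict complementarity, second-order cone programming, semidefinite programming

\smallskip
\noindent{\bf AMS Subject Classification.} Primary 65K05, 49J52; Secondary 90C22, 90C31}

\section{Introduction}
Given two Euclidean spaces $\cX$ and $\cZ$, we study the nonlinear conic program
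\begin{equation}\label{op}
\min_{x\in\cX}\ f(x)\quad\mbox{s.t.}\quad h(x)=0,\ g(x)\in K,
\end{equation}
where $f:\cX\to\R$, $h:\cX\to\R^m$ and $g:\cX\to\cZ$ are smooth, and $K\subset\cZ$ is a finite product of half-lines, second-order cones and positive semidefinite cones.
This model includes nonlinear programming (NLP), nonlinear second-order cone programming (NLSOCP) and nonlinear semidefinite programming (NLSDP).

Write $y=(\lambda,\mu)\in\R^m\times\cZ$ for the multipliers and $\Pi_K$ for the projection onto $K$. For a penalty parameter $c>0$, the augmented Lagrangian is
$$
\cL_c(x,y):=f(x)-\langle\lambda,h(x)\rangle+\frac c2\|h(x)\|^2+\frac1{2c}\big(\|\Pi_K(\mu-cg(x))\|^2-\|\mu\|^2\big).
$$
Minimizing it over $x$ near a solution $x^*$ defines a concave dual function $\vartheta_c(y)$, which is maximized by the optimal multiplier $y^*=(\lambda^*,\mu^*)$.
The \emph{method of multipliers} of Hestenes \cite{hestenes}, Powell \cite{powell} and Rockafellar \cite{rock} is the gradient iteration
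\begin{equation}\label{first}
y^{k+1}:=y^k+c\nabla\vartheta_c(y^k),
\end{equation}
and the \emph{second-order method of multipliers} replaces \eqref{first} by a Newton step for $\nabla\vartheta_c(y)=0$.

The second-order method goes back to Buys \cite{buys} and Bertsekas \cite{bert} in the smooth setting.
When strict complementarity fails, $\nabla\vartheta_c$ is nonsmooth at $y^*$, but both methods still work.
Sun et al.\ \cite{ssz} proved the linear convergence of \eqref{first} for NLSDP under constraint nondegeneracy and the strong second-order sufficient condition.
Under the same two conditions, and with $c$ fixed, the superlinear convergence of the second-order method was proved by Chen and Liao \cite{chenliao} for NLP, and by Chen, Zhu and Zhao \cite{czz} for NLSOCP and NLSDP.

These two methods are the first members of a sequence.
A solved subproblem provides the exact multiplier of a problem whose constraints are perturbed by $u=\nabla\vartheta_c(y^k)$.
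The first-order method accepts this multiplier, and the second-order method extrapolates it linearly to $u=0$.
Extrapolating with the Taylor polynomial of degree $q-1$ gives the \emph{$q$th-order method of multipliers}.
It is Schr\"oder's iteration \cite{schroder} for $\nabla\vartheta_c(y)=0$, and Chebyshev's for $q=3$.
The additional terms need neither a new subproblem nor a new factorization.
In view of \cite{ssz,czz}, it is natural to ask whether strict complementarity can be dropped at every order, or whether the second order is special.

As far as we know, this question has not been considered.
High-order extrapolation is well established along penalty and central paths; see Dussault \cite{dussault}, Shida \cite{shida} for semidefinite programs, and Stoer et al.\ \cite{swm} for linear complementarity problems without strict complementarity.
Roubal and Valdman \cite{roubal} obtained cubic convergence for generalized equations by a Josephy--Halley method, whose steps solve linearized generalized equations rather than linear systems.
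The high-order augmented Lagrangian methods studied by Lee and Park \cite{leepark} change the penalty term, whereas we keep $\cL_c$.
For NLSDP, Feng et al.\ \cite{fdl} and Bao et al.\ \cite{bao} designed Newton-type methods that correct the small eigenvalues by a threshold rule.
Their regularity conditions are weaker than ours, and the rate they prove is quadratic.

In this paper, we show that the second order is indeed special.
Consider any NLSDP problem with $p\times p$ constraint matrix that satisfies the two conditions above and $g(x^*)\ne0$, and let $q\ge3$. If
\begin{equation}\label{rankcond}
\rank g(x^*)+\rank\mu^*\ge p-1,
\end{equation}
the $q$th-order method converges locally with Q-order $q$.
If \eqref{rankcond} fails, a single step sends points arbitrarily close to $y^*$ arbitrarily far away (Theorem \ref{thm:sdp}).
The same instability can occur for NLSOCP, and never occurs for NLP.

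We also identify its cause and remove it.
With $r=\|\nabla\vartheta_c(y^k)\|$, the error after one step is at most a constant times
$$
r^q\max\{1,\,r/\gap\}^{q-2},
$$
where $\gap$ separates the positive from the nonpositive eigenvalues of the current multiplier minus the current slack.
The last factor disappears exactly for $q=2$, and the bound is attained up to a constant on each of the unstable NLSDP instances above.
Since the slack does not enter the stationarity condition, one can increase it by $r$ after the subproblem has been solved.
This restores Q-order $q$ from all nearby starting points.
For analytic data, letting $q\to\infty$ even expresses $y^*$ as a convergent series computed from a single subproblem.

The rest of the paper proceeds as follows.
Section \ref{sec2} collects the facts we need about $\Pi_K$.
Section \ref{sec3} defines the methods and analyzes them under two abstract assumptions.
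Sections \ref{sec4}, \ref{sec5} and \ref{sec6} verify these assumptions and examine stability for NLP, NLSOCP and NLSDP, respectively.
Section \ref{sec7} gives a convex problem on which the third-order method never recovers from the instability, and Section \ref{sec8} concludes.

\section{Notation and preliminaries}\label{sec2}
\subsection{Notation}
We write $\cJ F$ for the derivative of a mapping $F$, $\nabla F$ for its adjoint, and $\partial_BF(z)$ for the set of limits of $\cJ F$ along points of differentiability tending to $z$.
The open ball of radius $\delta$ around $z$ is $\B_\delta(z)$, and $\cI$ is the identity operator.
For a function $\psi$ of one real variable $\theta$, let $[\psi]_j:=\psi^{(j)}(0)/j!$.
Since $[(1-\theta)\psi]_j=[\psi]_j-[\psi]_{j-1}$ for $j\ge1$, one has
\begin{equation}\label{tele}
\sum_{j=0}^{q-1}\,[(1-\theta)\psi]_j=[\psi]_{q-1}.
\end{equation}
If $F$ is $C^q$ on a ball around the origin, then $\widetilde F(\sigma,v):=\int_0^1\cJ F(t\sigma v)v\,dt$ is $C^{q-1}$ wherever $\sigma v$ lies in this ball, and
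\begin{equation}\label{divide}
F(\sigma v)-F(0)=\sigma\widetilde F(\sigma,v),\qquad \widetilde F(0,v)=\cJ F(0)v.
\end{equation}

The factors of $K$ are called \emph{blocks}.
Each one is $\R_+$, a second-order cone $\cQ=\{(\bar z,\dot z)\mid\dot z\ge\|\bar z\|\}$ of dimension at least three, or the cone $\cS^p_+$ of positive semidefinite matrices in the space $\cS^p$ of symmetric matrices with the Frobenius norm.
In each block, a point $z$ has a spectral decomposition $z=\sum_l\varrho_l\bfe_l$ with $\varrho_1\ge\varrho_2\ge\cdots$, and its projection is $\sum_l\max\{\varrho_l,0\}\bfe_l$.
For $\R_+$ one has $\varrho_1=z$ and $\bfe_1=1$.
For $\cS^p_+$, the $\bfe_l$ are the projectors onto orthonormal eigenvectors.
For $\cQ$,
$$
\varrho_{1,2}=\dot z\pm\|\bar z\|,\qquad \bfe_{1,2}=\tfrac12(\pm\bar z/\|\bar z\|,1),
$$
where $\bar z/\|\bar z\|$ is any unit vector if $\bar z=0$.
We call $z\in\cZ$ \emph{nonsingular} if it has no zero eigenvalue.

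\subsection{Analytic branches of the projection}
\begin{definition}
Let $z\in\cZ$.
\begin{itemize}
\item[(a)] The \emph{defect} of $z$ is the largest number of zero eigenvalues in a single block.
\item[(b)] The gap of a block is its smallest positive eigenvalue minus its largest nonpositive eigenvalue, and is $+\infty$ if either does not exist. The minimum over the blocks is $\gap(z)\in(0,+\infty]$.
\item[(c)] $E(z)\in\cZ$ is given in each block by $\sum_{\varrho_l\le0}\bfe_l$.
\item[(d)] The \emph{branch} $\Pi^z$ is given, in a block where $z$ has $n$ positive eigenvalues, by $\Pi^z(z'):=\sum_{l\le n}\varrho_l(z')\bfe_l(z')$. Its domain is the open cone on which $\varrho_n(z')>\varrho_{n+1}(z')$ in each block where both exist.
\end{itemize}
\end{definition}

The mapping $\Pi^z$ is positively homogeneous and satisfies $\Pi^z(z)=\Pi_K(z)$, and $\Pi^{tz}=\Pi^z$ for $t>0$.
Moreover, for $t>0$, the point $z-tE(z)$ is nonsingular and
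\begin{equation}\label{shift}
\Pi_K(z-tE(z))=\Pi_K(z),\qquad\gap(z-tE(z))=\gap(z)+t.
\end{equation}
The next lemma says that $\Pi^z$ is smooth on the scale $\gap(z)$. Its proof, by standard perturbation theory \cite{kato}, is in Appendix \ref{appA}.

\begin{lemma}\label{lem:branch}
{\rm(a)} The branch $\Pi^z$ is analytic. It agrees with $\Pi_K$ near $z-tE(z)$ for each $t>0$, and near $z$ if $z$ is nonsingular. In particular, $\cJ\Pi^z(z)\in\partial_B\Pi_K(z)$.

{\rm(b)} There is $\kappa>0$, depending only on $K$, such that for every $z$ and every real $\epsilon$ with $0<\epsilon\le\gap(z)$, the mapping $d\mapsto\epsilon^{-1}(\Pi^z(z+\epsilon d)-\Pi^z(z))$ extends holomorphically to the complex ball $\|d\|<\kappa$ and has norm at most $1$ there.
\end{lemma}

\section{Higher-order methods of multipliers}\label{sec3}
From now on, $q\ge2$ is an integer and $f$, $h$, $g$ are of class $C^{q+1}$.
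Let $\cL_0(x,\lambda,\mu):=f(x)-\langle\lambda,h(x)\rangle-\langle\mu,g(x)\rangle$, and consider the perturbed Karush--Kuhn--Tucker (KKT) system
\begin{equation}\label{kkt}
\nabla_x\cL_0(x,\lambda,\mu)=u_0,\qquad h(x)+u_1=0,\qquad K\ni g(x)+u_2\perp\mu\in K.
\end{equation}
For $w=(x,\lambda,z)\in\cX\times\R^m\times\cZ$, define
\begin{gather*}
\Psi(w,\mu):=\big(\nabla_x\cL_0(x,\lambda,\mu),\,-h(x),\,\mu-z-g(x)\big),\\
\Phi(w):=\Psi(w,\Pi_K(z)),\qquad Y(w):=(\lambda,\Pi_K(z)).
\end{gather*}
By the Moreau decomposition $z=\Pi_K(z)-\Pi_K(-z)$, system \eqref{kkt} is equivalent to $\Phi(w)=(u_0,u_1,u_2)$, with $z=\mu-g(x)-u_2$ and $\mu=\Pi_K(z)$.
We fix a solution $(x^*,\lambda^*,\mu^*)$ of the unperturbed system, and set $y^*:=(\lambda^*,\mu^*)$, $z^*:=\mu^*-g(x^*)$ and $w^*:=(x^*,\lambda^*,z^*)$.
Strict complementarity means that $z^*$ has defect zero.

\begin{assumption}\label{ass1}
{\bf(i)} $\Phi$ maps a neighborhood of $w^*$ bijectively onto a neighborhood of $0$, and the inverse $\Phi^{-1}$ is Lipschitz continuous with modulus $\ell$;

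\noindent{\bf(ii)} there are $\bar c,\eta>0$ such that, for all $c\ge\bar c$ and $W\in\partial_B\Pi_K(\mu^*-cg(x^*))$,
$$
\nabla^2_{xx}\cL_0(x^*,\lambda^*,\mu^*)+c\nabla h(x^*)\cJ h(x^*)+c\nabla g(x^*)W\cJ g(x^*)\succeq\eta\,\cI.
$$
\end{assumption}

Part (i) holds whenever the KKT solution is strongly regular, by Robinson \cite[Theorem 2.1]{rob}.
It makes the multiplier unique, since the multiplier set is convex.
Part (ii) is the condition used in \cite{ssz,czz} to define the dual function. We recall its consequences from \cite[Propositions 1 and 2]{ssz}.

\begin{proposition}\label{prop:ssz}
Let Assumption \ref{ass1} hold and fix $c\ge\bar c$. There are $\varepsilon,\delta_0>0$ such that, for $y\in\B_{\delta_0}(y^*)$, the function $\cL_c(\cdot,y)$ has positive definite generalized Hessians on $\B_\varepsilon(x^*)$ and a unique minimizer $\bfx_c(y)$ in this ball, which is therefore its only stationary point there.
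The mapping $\bfx_c$ is locally Lipschitz and $\bfx_c(y^*)=x^*$.
The function $\vartheta_c(y):=\cL_c(\bfx_c(y),y)$ is continuously differentiable, with
$$
\nabla\vartheta_c(y)=\big(-h(x),\ c^{-1}(\Pi_K(v)-\mu)\big),\qquad\mbox{where } x:=\bfx_c(y),\ v:=\mu-cg(x).
$$
\end{proposition}

With $x$ and $v$ as above, we record the outcome of a subproblem as
$$
\bfw_c(y):=\big(x,\ \lambda-ch(x),\ \Pi_K(v)-c^{-1}\Pi_K(-v)\big).
$$

\begin{lemma}\label{lem:corr}
Let Assumption \ref{ass1} hold and fix $c\ge\bar c$. For $y$ near $y^*$,
\begin{equation}\label{corr}
\Phi(\bfw_c(y))=(0,\nabla\vartheta_c(y)),\qquad Y(\bfw_c(y))=y+c\nabla\vartheta_c(y).
\end{equation}
Conversely, if $u\in\R^m\times\cZ$ is small, $w:=\Phi^{-1}(0,u)$ and $y:=Y(w)-cu$, then $\bfw_c(y)=w$.
\end{lemma}
\begin{proof}
The last component $z$ of $\bfw_c(y)$ satisfies $\Pi_K(z)=\Pi_K(v)$ and $\Pi_K(z)-z=c^{-1}(\Pi_K(v)-v)$.
Together with $\nabla_x\cL_c(x,y)=\nabla_x\cL_0(x,\lambda-ch(x),\Pi_K(v))$, this gives \eqref{corr}.
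For the converse, write $w=(x,\lambda',z)$ and $y=(\lambda,\mu)$.
Then $\lambda-ch(x)=\lambda'$ and $\mu-cg(x)=\Pi_K(z)-c\Pi_K(-z)$.
Hence $\nabla_x\cL_c(x,y)=0$, so that $x=\bfx_c(y)$ and $\bfw_c(y)=w$.
\end{proof}

We can now define the updates.
For $w=(x,\lambda,z)$ near $w^*$, let $\Phi^z(w'):=\Psi(w',\Pi^z(z'))$, where $z'$ is the last component of $w'$.
By Lemma \ref{lem:branch}(a), $\cJ\Phi^z(w)$ is the limit of $\cJ\Phi(x,\lambda,z-tE(z))$ as $t\downarrow0$. Thus Assumption \ref{ass1}(i) gives
\begin{equation}\label{invbound}
\|(\cJ\Phi^z(w))^{-1}\|\le\ell.
\end{equation}
Consequently, for small $|\theta|$, there is a unique $C^q$ curve $w(\theta)=(x(\theta),\lambda(\theta),z(\theta))$ with
\begin{equation}\label{path}
w(0)=w,\qquad\Phi^z(w(\theta))=(1-\theta)\Phi(w).
\end{equation}
We set $\mu(\theta):=\Pi^z(z(\theta))$, $y(\theta):=(\lambda(\theta),\mu(\theta))$ and
\begin{equation}\label{Tq}
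T_q(w):=\sum_{j=0}^{q-1}\,[y(\theta)]_j .
\end{equation}

\begin{algorithm}[ht]
\caption{A $q$th-order method of multipliers for problem \eqref{op}.}\label{alg}
Choose $c>0$, $\tau\ge0$ and $y^0\in\R^m\times\cZ$. For $k=0,1,\ldots$,
\begin{itemize}
\item[\bf1.] compute $\bfx_c(y^k)$, and form $w^k:=\bfw_c(y^k)$ and $r_k:=\|\nabla\vartheta_c(y^k)\|$;
\item[\bf2.] obtain $\widehat w^k$ from $w^k$ by replacing its last component $z^k$ with $\widehat z^k:=z^k-\tau r_kE(z^k)$;
\item[\bf3.] set $y^{k+1}:=T_q(\widehat w^k)$.
\end{itemize}
\end{algorithm}

We call Algorithm \ref{alg} the \emph{plain} method if $\tau=0$, and the \emph{shifted} method if $\tau>0$.

\begin{remark}\label{rem:alg}
(a) By \eqref{corr}, the term $j=0$ of \eqref{Tq} is the update \eqref{first}.
By Lemma \ref{lem:corr}, the local inverse of $\nabla\vartheta_c$ is $u\mapsto Y(\Phi^{-1}(0,u))-cu$.
Hence, if $z^k$ is nonsingular, the plain step evaluates at $0$ the Taylor polynomial of degree $q-1$ of $(\nabla\vartheta_c)^{-1}$ centered at $\nabla\vartheta_c(y^k)$.
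This is the classical Schr\"oder step.

(b) Let $v=\mu-cg(\bfx_c(y))$. By \eqref{shift}, replacing $\mu$ with $\mu-tE(v)$ for small $t>0$ leaves $\bfx_c(y)$ unchanged and makes $v$ nonsingular, so $\nabla\vartheta_c$ is smooth near the new point.
As $t\downarrow0$, the Hessians converge to the operator that \cite{czz} associates with $W=\cJ\Pi^v(v)$.
Thus the plain method with $q=2$ is the method of \cite{czz} with this choice of $W$.
The limit is also an explicit element of $\partial_B(\nabla\vartheta_c)(y)$; whether one can be computed was left open in \cite[Section 3]{czz}.

(c) Differentiating \eqref{path} shows that $[w]_1,\ldots,[w]_{q-1}$ solve successive linear systems with the same matrix $\cJ\Phi^z(w)$.
For nonsingular $z$, the derivatives of the projection are obtained from $\mu(\theta)\circ(\mu(\theta)-z(\theta))=0$, where $\circ$ is the Jordan product:
$$
(2[\mu]_0-z)\circ[\mu]_j=[\mu]_0\circ[z]_j-\sum_{i=1}^{j-1}[\mu]_i\circ[\mu-z]_{j-i}.
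$$
\end{remark}

The analysis requires coordinates in which the nonsmooth part of $\Pi_K$ is positively homogeneous.
The next assumption is a version, for the projection, of the cone reducibility of Bonnans and Shapiro \cite{bs}.

\begin{assumption}\label{ass2}
There are a Euclidean space $\cE$, a product of blocks $K_0\subset\cZ_0$ (possibly $\cZ_0=\{0\}$), an analytic diffeomorphism $\chi$ from a neighborhood of $0\in\cE\times\cZ_0$ onto a neighborhood of $\chi(0)=z^*$, and a $\cZ$-valued mapping $\Theta$, analytic near $0\in\cE\times\cZ_0$, with the following property.
For all small $(\xi,\zeta)$, the point $z=\chi(\xi,\zeta)$ satisfies $\gap(\zeta)\ge\gap(z)$ and
$$
\Pi^z(\chi(\xi',\zeta'))=\Theta(\xi',\Pi^\zeta(\zeta'))\qquad\mbox{for all $(\xi',\zeta')$ near $(\xi,\zeta)$}.
$$
\end{assumption}

This property is preserved under products, and the next three sections verify it for each type of block at every point.
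Our basic estimate is the following theorem, which is proved in Appendix \ref{appB}.

\begin{theorem}\label{thm:est}
Let Assumptions \ref{ass1}(i) and \ref{ass2} hold. There is $C>0$ such that, for all $w=(x,\lambda,z)$ in a neighborhood of $w^*$,
\begin{equation}\label{est}
\|T_q(w)-y^*\|\le C\,r^q\max\Big\{1,\frac r{\gap(z)}\Big\}^{q-2},\qquad r:=\|\Phi(w)\|.
\end{equation}
If $f$, $h$ and $g$ are analytic, one can take $C=C_0^{\,q}$, with $C_0$ and the neighborhood independent of $q$.
\end{theorem}

The convergence of Algorithm \ref{alg} follows.

\begin{theorem}\label{thm:conv}
Let Assumptions \ref{ass1} and \ref{ass2} hold and fix $c\ge\bar c$. Suppose that $\tau>0$, or that $q=2$, or that $z^*$ has defect at most one.
Then there is $\delta>0$ such that, for every $y^0\in\B_\delta(y^*)$, Algorithm \ref{alg} is well defined, $y^k\to y^*$, and
\begin{equation}\label{rate}
\|y^{k+1}-y^*\|\le(C_1r_k)^q=O(\|y^k-y^*\|^q).
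\end{equation}
The constant $C_1$ does not depend on $c$. For analytic data, $C_1$ and $\delta$ do not depend on $q$, and the series $\sum_{j\ge0}[y(\theta)]_j$ formed at $\widehat w^0$ converges to $y^*$.
\end{theorem}
\begin{proof}
Let $y^k$ be near $y^*$, so that $w^k$ and $\widehat w^k$ are near $w^*$. Put $\bar e:=\max_z\|E(z)\|$.
By \eqref{shift} and \eqref{corr},
$$
\|\Phi(\widehat w^k)\|=\|\Phi(w^k)+(0,0,\tau r_kE(z^k))\|\le(1+\tau\bar e)r_k,\qquad\gap(\widehat z^k)\ge\tau r_k.
$$
If $\tau>0$, the maximum in \eqref{est} at $\widehat w^k$ is therefore at most $\max\{1,\tau^{-1}+\bar e\}$.
If $q=2$, it plays no role.
If $z^*$ has defect at most one, then near $z^*$ the two eigenvalues that define the gap of a block cannot both be small. Hence $\gap$ is bounded away from zero, and the maximum equals one.
In each case, \eqref{est} gives the inequality in \eqref{rate}.
Since $\nabla\vartheta_c$ is locally Lipschitz and vanishes at $y^*$, one has $r_k=O(\|y^k-y^*\|)$.
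So, for small $\delta$, one has $C_1r_k\le1/2$ and each step at least halves the error.
The last assertion follows by letting $q\to\infty$ in \eqref{rate} with $k=0$.
\end{proof}

\begin{remark}
(a) By \eqref{corr}, $cr_k\le\|y^k-y^*\|+\ell r_k$. For $c>\ell$, the bound in \eqref{rate} is thus at most $\big(C_1\|y^k-y^*\|/(c-\ell)\big)^q$, so the error constant decays like $c^{-q}$.

(b) The corrections in \cite{fdl,bao} use a threshold to detect the eigenvalues that vanish at the solution.
One could combine such a rule with a smooth high-order method.
The shift works differently: it moves all nonpositive eigenvalues away from zero, and any $\tau>0$ will do.
The branch used in Step 3 need not be differentiable at $z^*$, and it may change from one iteration to the next.
\end{remark}

\section{The NLP case}\label{sec4}
Let $K=\R^p_+$. Here no shift is needed, however many constraints are weakly active.

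\begin{proposition}
Suppose that the linear independence constraint qualification and the strong second-order sufficient condition of \cite{rob} hold at $(x^*,y^*)$.
Then Assumptions \ref{ass1} and \ref{ass2} hold, and the conclusions of Theorem \ref{thm:conv} are valid for all $q\ge2$ and $\tau\ge0$.
\end{proposition}
\begin{proof}
The KKT solution is strongly regular by \cite[Theorem 4.1]{rob}, and Assumption \ref{ass1}(ii) holds by \cite{chenliao}; see \cite[Section 4]{czz}.
For a block in which $z^*$ is zero, take $\cE=\{0\}$, let $K_0$ be the block itself, and let $\chi$ and $\Theta$ be the identity.
For a block in which $z^*$ is nonsingular, take $\cZ_0=\{0\}$, $\chi(\xi)=z^*+\xi$ and $\Theta=\Pi_K\circ\chi$.
This proves Assumption \ref{ass2}. Each block has one eigenvalue, so the defect is at most one.
\end{proof}

\section{The NLSOCP case}\label{sec5}
Let $K=\cQ_1\times\cdots\times\cQ_s$ be a product of second-order cones, and partition $g$ and $\mu$ accordingly.
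The defect of $z^*$ is two exactly when $g_i(x^*)=\mu_i^*=0$ for some $i$.

\subsection{Preliminaries on NLSOCP}
We use constraint nondegeneracy and the strong second-order sufficient condition in the sense of Bonnans and Ram\'irez \cite{br}, as stated in \cite[Section 5.1]{czz}.
All we need is that together they imply strong regularity \cite[Theorem 30]{br} and Assumption \ref{ass1}(ii) \cite[Section 5.2]{czz}.

For the following problem the curve \eqref{path} is explicit.
Let $\cQ\subset\R^3$ and $d:=(1,0,1)\in\cQ$. Let $P$ be a $C^\infty$ function with $P'\ge1/2$ and $P(s)=s$ near $0$, and let $F$ be a primitive of $P$. Consider
\begin{equation}\label{ex}
\min_{(v,t)\in\R^3\times\R}\ F(\|v\|)+\tfrac12t^2\quad\mbox{s.t.}\quad t=0,\quad v-t^2d\in\cQ.
\end{equation}
This is a convex problem with $x^*=0$ and $y^*=0$.
The Hessian of its Lagrangian is positive definite whenever $\mu\in\cQ$, and the Jacobian of $(h,g)$ is invertible everywhere.
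Hence both conditions hold. Moreover, $\bfw_c(y)$ and $T_q(\bfw_c(y))$ are defined, and \eqref{corr} holds, for all $y$ and $c>0$.

Let $G(v):=P(\|v\|)v/\|v\|$ be the gradient of $F(\|v\|)$; it is a positive multiple of $v$.
The first component of $\Phi(w)$ vanishes if and only if $\Pi_\cQ(z)=G(v)$ and $\lambda=t(1+2\langle G(v),d\rangle)$.
Such points $w$ are parametrized by $(t,b)\in\R\times\R^3$ through
\begin{equation}\label{expar}
v=\Pi_\cQ(b),\qquad z=b+G(v)-v,\qquad\Phi(w)=(0,\,-t,\,t^2d-b).
\end{equation}
Here $z$ arises from $b$ by multiplying the positive eigenvalues by a positive number, so the same formulas hold locally with $\Pi^b$ and $\Phi^z$ in place of $\Pi_\cQ$ and $\Phi$.
Thus \eqref{path} is solved by $t(\theta)=(1-\theta)t$ and $b(\theta)=(1-\theta)(b-\theta t^2d)$, which gives
\begin{equation}\label{expath}
\mu(\theta)=G\big((1-\theta)\,\Pi^b(b-\theta t^2d)\big),\qquad\lambda(\theta)=(1-\theta)\,t\,\big(1+2\langle\mu(\theta),d\rangle\big).
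\end{equation}

\subsection{Main results}
\begin{theorem}\label{thm:soc}
Suppose that constraint nondegeneracy and the strong second-order sufficient condition hold at $(x^*,y^*)$. Then Assumptions \ref{ass1} and \ref{ass2} hold.
Hence Theorem \ref{thm:conv} applies to the shifted method, and also to the plain method unless $g_i(x^*)=\mu_i^*=0$ for some $i$.
This exception cannot be removed: for problem \eqref{ex}, every $q\ge3$ and every $c>0$, the plain update $T_q\circ\bfw_c$ is unbounded on each neighborhood of $y^*$.
\end{theorem}
\begin{proof}
Assumption \ref{ass1} was discussed above.
For Assumption \ref{ass2}, blocks in which $z^*$ is zero or nonsingular are treated as in Section \ref{sec4}.
In any other block, $z^*$ has exactly one zero eigenvalue and $\bar z^*\ne0$, so the two eigenvalues and the unit vector $\bar z/\|\bar z\|$ are analytic coordinates near $z^*$.
Let $\zeta\in\R$ be the eigenvalue that vanishes at $z^*$, and let $\xi$ be local coordinates for the other eigenvalue $\varrho$ and the unit vector.
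The spectral decomposition reads $\chi(\xi,\zeta)=\varrho(\xi)\bfe(\xi)+\zeta\bfe'(\xi)$.
We take $K_0=\R_+$ and $\Theta(\xi,a)=\max\{\varrho(\xi),0\}\bfe(\xi)+a\bfe'(\xi)$, which is analytic because $\varrho(0)\ne0$.

Now consider \eqref{ex}, with small $t\ne0$ and $b=\epsilon(s,1,0)$, where $s$ is fixed and $\epsilon\downarrow0$.
By Lemma \ref{lem:corr}, the point \eqref{expar} equals $\bfw_c(y)$ for some $y=O(|t|+\epsilon)$.
Since $G$ is the identity near $0$, \eqref{tele} and \eqref{expath} show that the $\mu$-component of $T_q(w)$ is
\begin{equation}\label{exT}
\big[\Pi_\cQ(b-\theta t^2d)\big]_{q-1}.
\end{equation}
With $\psi(s):=\sqrt{1+s^2}$, the last entry of $\Pi_\cQ(b-\theta t^2d)$ is $\frac12\big(\epsilon\psi(s-\theta t^2/\epsilon)-\theta t^2\big)$ for small $|\theta|$.
For $q\ge3$, the last entry of \eqref{exT} is therefore
$$
\frac{(-1)^{q-1}\psi^{(q-1)}(s)}{2\,(q-1)!}\cdot\frac{t^{2q-2}}{\epsilon^{q-2}}.
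$$
As $\psi$ is not a polynomial, we may choose $s$ with $\psi^{(q-1)}(s)\ne0$. This entry is then unbounded as $\epsilon\downarrow0$.
\end{proof}

\section{The NLSDP case}\label{sec6}
Let $K=\cS^p_+$.
In \eqref{ex}, the instability was produced by the term $t^2d$ in the constraint.
We now show that the curvature of $\cS^p_+$ produces it whatever the functions $f$, $h$ and $g$ are.

\subsection{Preliminaries on NLSDP}
After an orthogonal change of basis, $z^*=\diag(D_\alpha,0_\beta,D_\gamma)$ is diagonal, where $\alpha$, $\beta$ and $\gamma$ index its positive, zero and negative eigenvalues $\varrho_l$. Thus
$$
\mu^*=\diag(D_\alpha,0,0),\qquad g^*:=g(x^*)=\diag(0,0,-D_\gamma),
$$
and the defect is $n:=|\beta|=p-\rank g^*-\rank\mu^*$.
We write $\Pi_+$ for the projection onto $\cS^n_+$.
Derivatives of $h$, $g$ and $\cL_0$ are taken at the solution.
In our sign convention, the two conditions of Sun \cite{sun06} read as follows, the first one in its dual form.

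\begin{definition}
\emph{Constraint nondegeneracy} holds if $(\Delta\lambda,\Delta\mu)=0$ is the only solution of $\nabla h\,\Delta\lambda+\nabla g\,\Delta\mu=0$ for which the rows and columns of $\Delta\mu$ indexed by $\gamma$ vanish.
The \emph{strong second-order sufficient condition} holds if
\begin{equation}\label{ssosc}
\langle d,\nabla^2_{xx}\cL_0\,d\rangle+2\big\langle\mu^*,(\cJ g\,d)(g^*)^\dagger(\cJ g\,d)\big\rangle>0
\end{equation}
for all $d\ne0$ with $\cJ h\,d=0$, $(\cJ g\,d)_{\alpha\alpha}=0$ and $(\cJ g\,d)_{\alpha\beta}=0$. Here $\dagger$ denotes the pseudo-inverse.
\end{definition}

Let $\cE$ consist of the triples $\xi=(A_\alpha,A_\gamma,\Omega)$, where $A_\alpha\in\cS^{|\alpha|}$, $A_\gamma\in\cS^{|\gamma|}$, and $\Omega$ is a skew-symmetric $p\times p$ matrix whose three diagonal blocks vanish. For $\zeta,a\in\cS^n$, set
\begin{equation}\label{chart}
\chi(\xi,\zeta):=e^{\Omega}\,\diag(D_\alpha+A_\alpha,\zeta,D_\gamma+A_\gamma)\,e^{-\Omega},\qquad
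\Theta(\xi,a):=e^{\Omega}\,\diag(D_\alpha+A_\alpha,a,0)\,e^{-\Omega}.
\end{equation}
Their derivatives at the origin are
\begin{equation}\label{dchart}
\begin{aligned}
\cJ\chi(0)(\xi,\zeta)&=\diag(A_\alpha,\zeta,A_\gamma)+\Omega z^*-z^*\Omega,\\
\cJ\Theta(0)(\xi,a)&=\diag(A_\alpha,a,0)+\Omega\mu^*-\mu^*\Omega.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:sdp}
Constraint nondegeneracy and the strong second-order sufficient condition imply Assumptions \ref{ass1} and \ref{ass2}. In particular, Theorem \ref{thm:conv} applies to the shifted method for every $q\ge2$.
\end{proposition}
\begin{proof}
The KKT solution is strongly regular by \cite[Theorem 4.1]{sun06}, and Assumption \ref{ass1}(ii) holds by \cite[Proposition 4]{ssz}.
The $(i,l)$ entry of $\Omega z^*-z^*\Omega$ is $(\varrho_l-\varrho_i)\Omega_{il}$, so $\cJ\chi(0)$ is bijective and $\chi$ is a local analytic diffeomorphism.
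The eigenvalues of $z=\chi(\xi,\zeta)$ near zero are those of $\zeta$.
Hence $\gap(\zeta)$ equals $\gap(z)$ or $+\infty$, and the identity in Assumption \ref{ass2}, with $K_0=\cS^n_+$, can be read off from \eqref{chart}.
\end{proof}

The instability will be reduced to a semidefinite linear complementarity problem on $\cS^n$.
Call a linear operator $\Gamma$ on $\cS^n$ \emph{positive} if $\langle a,\Gamma a\rangle>0$ for all $a\ne0$.
Let $\Gamma$ be positive, let $\zeta_0$ be nonsingular, and put $W:=\cJ\Pi_+(\zeta_0)$, which is self-adjoint with $0\preceq W\preceq\cI$. Then
\begin{equation}\label{nonsing}
W-\cI-\Gamma W\ \mbox{ is nonsingular}.
\end{equation}
Indeed, a matrix $H$ in its kernel satisfies $\langle WH,\Gamma WH\rangle=\langle WH,(W-\cI)H\rangle\le0$, so $WH=0$, and then $H=0$.
Thus, given a unit vector $e\in\R^n$, there is a unique analytic curve $\zeta(t)$, for small $|t|$, with $\zeta(0)=\zeta_0$ and
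\begin{equation}\label{lcp}
b(t)=\Gamma a(t)+S+t\,ee^T,\qquad a(t):=\Pi_+(\zeta(t)),\quad b(t):=a(t)-\zeta(t),
\end{equation}
where $S:=b(0)-\Gamma a(0)$. Its Taylor coefficients depend continuously on $\Gamma$.

\begin{lemma}\label{lem:lcp}
If $n\ge2$ and $\Gamma$ is positive, there is a nonsingular indefinite $\zeta_0$ such that $[a]_j\ne0$ for all $j$.
\end{lemma}
\begin{proof}
Consider the initial points $\zeta_0=2\nu\nu^T-I$, with $\nu$ a unit vector, for which $a(0)=\nu\nu^T$.
We claim that $a(t)$ is not a polynomial for some $\nu$. Suppose that it is one for every $\nu$.

If $a$ has degree $j\ge2$, the coefficient of $t^{2j}$ in $\langle a(t),b(t)\rangle\equiv0$ is $\langle[a]_j,\Gamma[a]_j\rangle>0$, which is impossible.
Hence $a(t)=\nu\nu^T+t[a]_1$.
For $\nu'\perp\nu$, the number $\langle\nu',a(t)\nu'\rangle$ is a multiple of $t$ and is nonnegative for both signs of $t$. It therefore vanishes, and $a(t)\succeq0$ gives $a(t)\nu'=0$.
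So $[a]_1=\sigma\nu\nu^T$ for some $\sigma\in\R$.
Now $b(t)a(t)=0$ implies $b(t)\nu=0$, and the coefficient of $t$ in this identity is
$$
\sigma\,\Gamma(\nu\nu^T)\nu+\langle e,\nu\rangle e=0.
$$
Thus $\Gamma(\nu\nu^T)\nu\in\R e$ whenever $\langle e,\nu\rangle\ne0$, and by continuity for all $\nu$.
Since $n\ge2$, we can take $\nu\perp e$, and obtain $\langle\nu\nu^T,\Gamma(\nu\nu^T)\rangle=0$. This contradicts positivity and proves the claim.

For a vector $\nu$ as in the claim, each derivative of the analytic curve $a$ has only isolated zeros.
So all of them are nonzero at some small $t_0$, and we replace $\zeta_0$ by $\zeta(t_0)$.
\end{proof}

\subsection{Main results}
\begin{theorem}\label{thm:sdp}
Suppose that constraint nondegeneracy and the strong second-order sufficient condition hold at $(x^*,y^*)$, and that $g(x^*)\ne0$. For any $q\ge3$ and $c\ge\bar c$, the following are equivalent:
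\begin{itemize}
\item[\rm(a)] $\rank g(x^*)+\rank\mu^*\ge p-1$;
\item[\rm(b)] $\|T_q(\bfw_c(y))-y^*\|=O(\|y-y^*\|^q)$ as $y\to y^*$;
\item[\rm(c)] the plain update $T_q\circ\bfw_c$ is bounded on some neighborhood of $y^*$.
\end{itemize}
Moreover, if {\rm(a)} fails, the estimate \eqref{est} is sharp in the following sense.
There is $C'>0$ such that every neighborhood of $y^*$ contains points $y_\epsilon$, for all small $\epsilon>0$, for which the last component $z_\epsilon$ of $\bfw_c(y_\epsilon)$ is nonsingular, $r_\epsilon:=\|\nabla\vartheta_c(y_\epsilon)\|$ has a positive limit and $\gap(z_\epsilon)\to0$ as $\epsilon\downarrow0$, and
\begin{equation}\label{lower}
\|T_q(\bfw_c(y_\epsilon))-y^*\|\ge C'\,r_\epsilon^q\Big(\frac{r_\epsilon}{\gap(z_\epsilon)}\Big)^{q-2}.
\end{equation}
\end{theorem}

\begin{proof}
Statement (a) means $n\le1$, so it implies (b) by Theorem \ref{thm:conv} and Proposition \ref{prop:sdp}. Clearly (b) implies (c).
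It remains to prove the last assertion when $n\ge2$, since it shows that (c) then fails.

\medskip\noindent{\bf Step 1: rotating the slack.}
Since $g^*\ne0$, we can choose $i\in\beta$ and $j\in\gamma$.
Let $Q$ be the rotation by a small angle $\phi$ in the $(i,j)$ coordinate plane, and let $e\in\R^n$ be the coordinate vector corresponding to $i$.
Put $\bar z:=Qz^*Q^T$ and $\bar w:=(x^*,\lambda^*,\bar z)$. Since $\Pi_K(\bar z)=Q\mu^*Q^T=\mu^*$,
$$
\bar u:=\Phi(\bar w)=(0,0,z^*-\bar z),\qquad\|\bar u\|^2=2\varrho_j^2\sin^2\phi.
$$
Near $\bar w$ we use the coordinates $\omega=(x-x^*,\lambda-\lambda^*,\xi,\zeta)$ defined by $z=Q\chi(\xi,\zeta)Q^T$. Let
$$
R(\omega,a):=\Psi\big((x,\lambda,Q\chi(\xi,\zeta)Q^T),\,Q\Theta(\xi,a)Q^T\big).
$$
Then $\Phi(w)=R(\omega,\Pi_+(\zeta))$ and $\Phi^{\bar z}(w)=R(\omega,0)$.
Write $\cJ R(0)(\omega,a)=M\omega+Ba$. By \eqref{invbound}, $M$ is invertible.
Let $L$ be the $\zeta$-component of $M^{-1}$, and define $\Gamma_\phi:=\cI+LB$, which is continuous in $\phi$.

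Suppose that the rows and columns of $H\in\cS^p$ indexed by $\alpha$ vanish.
Then $\Pi^{\bar z}(\bar z+tH)=\mu^*$ for small $|t|$, so $\cJ\Phi^{\bar z}(\bar w)(0,0,H)=(0,0,-H)$.
By \eqref{dchart}, this gives
\begin{equation}\label{Lform}
L(0,0,H)=-(Q^THQ)_{\beta\beta}.
\end{equation}
Taking $H=z^*-\bar z$, we obtain
\begin{equation}\label{rho}
L\bar u=\rho\,ee^T,\qquad\rho:=|\varrho_j|\sin^2\phi=\frac{\|\bar u\|^2}{2|\varrho_j|}.
\end{equation}

\medskip\noindent{\bf Step 2: $\Gamma_0$ is positive.}
Let $\phi=0$ and $a\ne0$, and write $-M^{-1}Ba=(d,\Delta\lambda,\xi,\zeta)$, so that $a-\zeta=\Gamma_0a$.
Put $\Delta\mu:=\cJ\Theta(0)(\xi,a)$. By \eqref{dchart}, the equation $M(d,\Delta\lambda,\xi,\zeta)+Ba=0$ reads
\begin{gather*}
\nabla^2_{xx}\cL_0\,d=\nabla h\,\Delta\lambda+\nabla g\,\Delta\mu,\qquad\cJ h\,d=0,\\
\cJ g\,d=\diag(0,\Gamma_0a,-A_\gamma)+\Omega g^*-g^*\Omega.
\end{gather*}
The $\alpha\alpha$ and $\alpha\beta$ blocks of $\cJ g\,d$ vanish, and so do the $\beta\gamma$ and $\gamma\gamma$ blocks of $\Delta\mu$.
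For $k\in\alpha$ and $l\in\gamma$, one has $\Delta\mu_{kl}=-\varrho_k\Omega_{kl}$ and $(\cJ g\,d)_{kl}=|\varrho_l|\Omega_{kl}$. Hence
$$
\langle d,\nabla^2_{xx}\cL_0\,d\rangle=\langle\Delta\mu,\cJ g\,d\rangle=\langle a,\Gamma_0a\rangle-2\sum_{k\in\alpha,\,l\in\gamma}\varrho_k|\varrho_l|\,\Omega_{kl}^2.
$$
The subtracted term equals the second term in \eqref{ssosc}.
Thus $\langle a,\Gamma_0a\rangle$ is the left-hand side of \eqref{ssosc}, and it is positive unless $d=0$.
If $d=0$, then $\Omega_{\alpha\gamma}=0$, so the rows and columns of $\Delta\mu$ indexed by $\gamma$ vanish.
Nondegeneracy then gives $a=\Delta\mu_{\beta\beta}=0$, a contradiction.

Fix $\zeta_0$ as in Lemma \ref{lem:lcp} for $\Gamma_0$.
For small $\phi$, the operator $\Gamma_\phi$ is also positive. Let $\zeta_\phi(t)$, $a_\phi(t)$ and $S_\phi$ be given by \eqref{lcp} with this $\zeta_0$ and $\Gamma=\Gamma_\phi$.
By continuity, there is $\kappa_0>0$ such that
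\begin{equation}\label{kappa0}
\|[a_\phi]_{q-1}\|\ge\kappa_0\qquad\mbox{for all small }\phi.
\end{equation}

\medskip\noindent{\bf Step 3: rescaling around $\bar w$.}
Fix a small $\phi\ne0$ and set $v:=(0,0,Q\,\diag(0,S_\phi,0)\,Q^T)$, so that $Lv=-S_\phi$ by \eqref{Lform}.
For small $\epsilon>0$ and $|t|$, we solve
\begin{equation}\label{ray}
\Phi(w)=(1-\epsilon t)(\bar u+\epsilon v)
\end{equation}
in the form $\omega=\epsilon\eta$. Denote the $\xi$- and $\zeta$-components of $\eta$ by $\eta_\xi$ and $\eta_\zeta$.
By \eqref{divide} and the homogeneity of $\Pi_+$, equation \eqref{ray} becomes
\begin{equation}\label{blow}
\widetilde R\big(\epsilon,(\eta,\Pi_+(\eta_\zeta))\big)=v-t\bar u-\epsilon tv.
\end{equation}
Where $\eta_\zeta$ is nonsingular, both sides are $C^{q-1}$ in $(\epsilon,t,\eta)$, including at $\epsilon=0$.
There the equation is $M\eta+B\Pi_+(\eta_\zeta)=v-t\bar u$, and it is solved by
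$$
\eta(0,t):=M^{-1}\big(v-t\bar u-Ba_\phi(\rho t)\big).
$$
Indeed, by \eqref{rho} and \eqref{lcp}, the $\zeta$-component of this vector is
$$
-S_\phi-\rho t\,ee^T-(\Gamma_\phi-\cI)a_\phi(\rho t)=\zeta_\phi(\rho t).
$$
The derivative of \eqref{blow} in $\eta$ at this solution with $t=0$ is nonsingular.
To see this, let $M\eta'+BW\eta'_\zeta=0$ with $W=\cJ\Pi_+(\zeta_0)$.
Applying $L$ gives $(W-\cI-\Gamma_\phi W)\eta'_\zeta=0$. So $\eta'_\zeta=0$ by \eqref{nonsing}, and then $\eta'=0$.
By the implicit function theorem, $\eta(0,t)$ extends to a $C^{q-1}$ solution $\eta(\epsilon,t)$ of \eqref{blow} near $(0,0)$.

\medskip\noindent{\bf Step 4: the size of the update.}
Let $w_\epsilon$ be the point with coordinates $\epsilon\eta(\epsilon,0)$.
The first component of $\Phi(w_\epsilon)=\bar u+\epsilon v$ is zero. By Lemma \ref{lem:corr}, $w_\epsilon=\bfw_c(y_\epsilon)$, where $y_\epsilon$ lies in any prescribed neighborhood of $y^*$ once $\phi$, and then $\epsilon$, are small.
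Since $\eta_\zeta(\epsilon,0)\to\zeta_0$, the matrix $z_\epsilon$ is nonsingular, and
$$
\gap(z_\epsilon)/\epsilon\to\gap(\zeta_0)\in(0,\infty),\qquad r_\epsilon\to\|\bar u\|>0.
$$
By \eqref{ray}, the curve \eqref{path} through $w_\epsilon$ has the coordinates $\epsilon\eta(\epsilon,\theta/\epsilon)$. Therefore
$$
Q^T\mu(\theta)Q=\mu^*+\epsilon\,m(\epsilon,\theta/\epsilon),\qquad
m(\epsilon,t):=\widetilde\Theta\Big(\epsilon,\big(\eta_\xi(\epsilon,t),\Pi_+(\eta_\zeta(\epsilon,t))\big)\Big).
$$
The mapping $m$ is $C^{q-1}$ near $(0,0)$, and $m(0,t)_{\beta\beta}=a_\phi(\rho t)$ by \eqref{dchart}.
If $\mu^+_\epsilon$ denotes the $\mu$-component of $T_q(w_\epsilon)$, then, as $\epsilon\downarrow0$,
$$
\epsilon^{q-2}\big(Q^T(\mu^+_\epsilon-\mu^*)Q\big)_{\beta\beta}=\sum_{k=0}^{q-1}\epsilon^{q-1-k}\,[m(\epsilon,\cdot)_{\beta\beta}]_k\ \longrightarrow\ \rho^{q-1}[a_\phi]_{q-1}.
$$
With \eqref{rho} and \eqref{kappa0}, we conclude that
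$$
\liminf_{\epsilon\downarrow0}\frac{\gap(z_\epsilon)^{q-2}\,\|T_q(w_\epsilon)-y^*\|}{r_\epsilon^{2q-2}}\ge\frac{\kappa_0\,\gap(\zeta_0)^{q-2}}{(2|\varrho_j|)^{q-1}}.
$$
The right-hand side is positive and independent of $\phi$, which proves \eqref{lower}.
\end{proof}

Since $z_\epsilon$ is nonsingular, $\vartheta_c$ is smooth near $y_\epsilon$. The instability thus belongs to the classical Schr\"oder step, and does not depend on how a branch is chosen at nonsmooth points.

The theorem also has a consequence for the projection itself. For $Z^*\in\cS^p$ and nonsingular $Z$, let
$$
\mathcal R_q(Z):=\sum_{j=0}^{q-1}\big[\Pi_{\cS^p_+}(Z+\theta(Z^*-Z))\big]_j-\Pi_{\cS^p_+}(Z^*).
$$
The strong semismoothness proved by Sun and Sun \cite{sunsun} gives $\mathcal R_2(Z)=O(\|Z-Z^*\|^2)$ at every $Z^*$.
Chen et al.\ \cite{cms} studied whether this property extends to slices of the cone. The next result determines when it extends to higher derivatives.

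\begin{corollary}
Let $q\ge3$. If $Z^*=0$ or $\dim\ker Z^*\le1$, then $\mathcal R_q(Z)=O(\|Z-Z^*\|^q)$ as $Z\to Z^*$. In all other cases, $\mathcal R_q$ is unbounded on every neighborhood of $Z^*$.
\end{corollary}
\begin{proof}
If $Z^*=0$, then $\mathcal R_q\equiv0$ by homogeneity.
Let $Z^*\ne0$. By the Moreau decomposition, $\mathcal R_q$ is unchanged when $(Z,Z^*)$ is replaced with $(-Z,-Z^*)$, so we may assume that $Z^*$ has a negative eigenvalue.
The problem $\min\{\frac12\|x+Z^*\|^2\mid x\in\cS^p_+\}$ then satisfies the hypotheses of Theorem \ref{thm:sdp}.
For this problem, $\Phi(w)=(0,u)$ gives $z=Z^*-u$. Hence $z^*=Z^*$, $z(\theta)=z+\theta(Z^*-z)$ and $T_q(w)-y^*=\mathcal R_q(z)$ for nonsingular $z$.
The assertions follow from \eqref{est} and \eqref{lower}.
\end{proof}

The case $Z^*=0$ of this projection problem shows that the hypothesis $g(x^*)\ne0$ in Theorem \ref{thm:sdp} cannot be omitted.

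\section{An illustrative example}\label{sec7}
In general $\vartheta_c$ is defined only near $y^*$, and an unstable step leaves its domain.
For a convex problem the iteration can continue, and one might hope that it returns.
We show by a direct computation that it need not.

Take $c=1$ and $q=3$ in problem \eqref{ex}, and choose $P$ such that
$$
P(s)=s+20\big(s-\tfrac1{10}\big)^2\qquad\mbox{for $s$ near }\tfrac1{10}.
$$
Multiplying the quadratic term by a sufficiently narrow cutoff function gives such a $P$ with $P'\ge1/2$ and $P(s)=s$ near $0$.

\begin{proposition}
For this problem, every neighborhood of $y^*=0$ contains a point $y^0$ from which the plain third-order method generates a sequence with $\|y^k-y^*\|\ge1/10$ for all $k\ge1$.
\end{proposition}
\begin{proof}
We first show that, for small $\delta\in(0,1/10)$, the update maps the set
$$
U:=\big\{(\lambda,\mu)\ \big|\ |\lambda|\le\delta,\ \big|\|\Pi_\cQ(\mu)\|-\tfrac15\big|\le\delta\big\}
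$$
into itself. Let $y=(\lambda,\mu)\in U$, and let $(t,b)$ be the parameters of $\bfw_1(y)$. By \eqref{corr} and \eqref{expar},
$$
\lambda=2t\big(1+\langle G(v),d\rangle\big),\qquad\mu+t^2d=G(v)+b.
$$
Since $G(v),d\in\cQ$, the first equation gives $|t|\le\delta/2$.
The second gives $P(\|v\|)+\|v\|=\|\Pi_\cQ(\mu+t^2d)\|$, and hence $\|v\|=\frac1{10}+O(\delta)$.
As $\gap(b)\ge\|v\|$, Lemma \ref{lem:branch}(b) and \eqref{expath} show that, up to order two, the Taylor coefficients of $\mu(\theta)$ differ by $O(\delta^2)$ from those of $P((1-\theta)\|v\|)\,v/\|v\|$.
Near $\theta=0$, the latter is a quadratic polynomial with leading coefficient $20\|v\|v$, and this polynomial takes the value $v/(5\|v\|)$ at $\theta=1$.
Using \eqref{tele} for $\lambda(\theta)$, we find that the next iterate satisfies
$$
\mu^+=\frac v{5\|v\|}+O(\delta^2),\qquad|\lambda^+|=2\,|t\langle[\mu]_2,d\rangle|\le\sqrt2\,\big(\tfrac15+O(\delta)\big)\delta.
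$$
All constants are uniform on $U$ and $v\in\cQ$, so $(\lambda^+,\mu^+)\in U$ for small $\delta$.

Now let $y^0$ have the parameters $t>0$ and $b=\epsilon(0,1,0)$, where $\epsilon:=15t^4/(4\sqrt2)$. Then $y^0\to0$ as $t\downarrow0$. From \eqref{exT} and the expansion
$$
\Pi_\cQ(-s,1,-s)=\tfrac12(0,1,1)-\tfrac s2(1,1,1)+\tfrac{s^2}4(2,0,1)+O(s^3),
$$
we get $\mu^1=\frac{t^4}{4\epsilon}(2,0,1)=\frac{\sqrt2}{15}(2,0,1)$ and $\lambda^1=2t\langle[\mu]_2,d\rangle=O(t)$.
Since $\Pi_\cQ(2,0,1)=\frac32(1,0,1)$, one has $\|\Pi_\cQ(\mu^1)\|=1/5$.
So, for small $t$, all $y^k$ with $k\ge1$ lie in $U$, where $\|y\|\ge1/10$.
\end{proof}

From the same starting points, with $t$ small, Theorem \ref{thm:conv} shows that the second-order method converges quadratically and the shifted third-order method converges cubically.

\section{Conclusions}\label{sec8}
The convergence theory of \cite{ssz,czz}, which does not need strict complementarity, extends to multiplier updates of every order for NLP, but not for NLSOCP or NLSDP.
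For NLSDP with $g(x^*)\ne0$, the rank condition \eqref{rankcond} alone decides between full order and an unbounded update.
In all three cases, shifting the slack by a multiple of the residual gives Q-order $q$ under the same regularity conditions, with a fixed penalty parameter.

Several questions remain.
The unstable starting points that we constructed lie close to the set where two eigenvalues of one block vanish, and we make no claim about typical starting points.
When $g(x^*)$ vanishes in a block of defect at least two, both behaviors occur, and we have not classified the instances.
Finally, our analysis is local and in exact arithmetic; globalization and the practical choice of $q$ and $\tau$ need further study.

\appendix
\section{Proof of Lemma \ref{lem:branch}}\label{appA}
It suffices to treat one block, and to bound the mapping in (b) by a constant times $\|d\|$ on a fixed complex ball; one then decreases $\kappa$.
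The branch $\Pi^z$ agrees with $\Pi_K$ on the open set of nonsingular points having as many positive eigenvalues as $z$. So (a) follows once analyticity is known.
If $\gap(z)=\infty$, the branch is zero or the identity, and there is nothing more to prove. Let $\Delta:=\gap(z)<\infty$.

For a second-order cone, one has $\Delta=2\|\bar z\|$, $|\dot z|\le\|\bar z\|$ and
$$
\Pi^z(z')=\tfrac12\big(\dot z'+\|\bar z'\|\big)\big(\bar z'/\|\bar z'\|,1\big),
$$
which is analytic for $\bar z'\ne0$.
By homogeneity we may assume $\|\bar z\|=1$, so that $\epsilon\le2$ and $z$ ranges over a compact set.
With $\|\bar z'\|$ read as $(\bar z'^T\bar z')^{1/2}$, the formula is holomorphic with a uniformly bounded derivative on a complex ball of fixed radius around each such $z$. This gives (b).

For $\cS^p_+$, let $\mathcal C$ be a contour that encloses the positive eigenvalues of $z$ and no others, and let $J(s):=(sI-z)^{-1}$. For small $H$,
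$$
\Pi^z(z+H)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}s\,(sI-z-H)^{-1}ds=\sum_{j\ge0}\Pi_j(H),\qquad
\Pi_j(H):=\frac1{2\pi\mathrm i}\oint_{\mathcal C}s\,J(s)\,(HJ(s))^j\,ds.
$$
The same representation, with a suitable contour, holds at each point of the domain, so $\Pi^z$ is analytic.
By (a), $\Pi_1\in\partial_B\Pi_K(z)$, and hence $\|\Pi_1(H)\|\le\|H\|$, also for complex $H$.

For $j\ge2$ the integrand is $O(|s|^{-2})$ at infinity. We may therefore deform $\mathcal C$ into the line $s=s_0+\mathrm it$, where $s_0$ is the midpoint of the two eigenvalues that define $\Delta$.
Since $|s_0|\le\Delta/2$, the function $\varsigma(t):=(\Delta^2/4+t^2)^{1/2}$ satisfies $|s|\le\varsigma(t)$ on this line, and the spectral norm of $J(s)$ is $1/\varsigma(t)$. Thus, for all complex $H$,
$$
\|\Pi_j(H)\|\le\frac{\|H\|^j}{2\pi}\int_{-\infty}^\infty\varsigma(t)^{-j}\,dt\le\Big(\frac2\Delta\Big)^{j-1}\|H\|^j.
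$$
For $\epsilon\le\Delta$ and $\|d\|<1/4$, it follows that $\epsilon^{-1}\sum_{j\ge1}\|\Pi_j(\epsilon d)\|\le2\|d\|$. This proves (b). \qed

\section{Proof of Theorem \ref{thm:est}}\label{appB}
We divide the equation \eqref{path} by the size of its right-hand side. The error of the update then becomes a single derivative, which we bound by rescaling.
The case $w=w^*$ is trivial, so let $r>0$. Below, ``bounded'' means bounded independently of $w$ near $w^*$.

\medskip\noindent{\bf Step 1: an exact formula for the error.}
Use the coordinates $\omega=(x-x^*,\lambda-\lambda^*,\xi,\zeta)$ with $z=\chi(\xi,\zeta)$, and define
$$
R(\omega,a):=\Psi\big((x,\lambda,\chi(\xi,\zeta)),\Theta(\xi,a)\big),\qquad N(\omega,a):=(\lambda,\Theta(\xi,a))-y^*.
$$
Both mappings are $C^q$ and vanish at the origin.
Let $\omega$ now be the coordinates of the given point $w$, and put
$$
\eta_0:=\omega/r,\qquad\Lambda(\eta):=(\eta,\Pi^\zeta(\eta_\zeta)),\qquad v_0:=\Lambda(\eta_0),
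$$
where $\eta_\zeta$ is the $\zeta$-component of $\eta$.
By Assumption \ref{ass1}(i), $\eta_0$ and $v_0$ are bounded.
By Assumption \ref{ass2}, the mapping $\Phi^z$ is given near $\omega$ by $R\circ\Lambda$, and $\Lambda$ is positively homogeneous.

Set $\sigma:=(1-\theta)r$ and write the coordinates of $w(\theta)$ as $\sigma\eta(\sigma)$, so that $\eta(r)=\eta_0$.
By \eqref{divide} and \eqref{path}, for $\sigma$ near $r$,
\begin{equation}\label{scaled}
\widetilde R\big(\sigma,\Lambda(\eta(\sigma))\big)=\Phi(w)/r,\qquad y(\theta)-y^*=\sigma\varphi(\sigma),\qquad\varphi(\sigma):=\widetilde N\big(\sigma,\Lambda(\eta(\sigma))\big).
\end{equation}
Applying \eqref{tele} to $\psi(\theta)=r\varphi(r-r\theta)$, we obtain
\begin{equation}\label{exact}
T_q(w)-y^*=\frac{(-1)^{q-1}\,r^q}{(q-1)!}\,\varphi^{(q-1)}(r).
\end{equation}

\medskip\noindent{\bf Step 2: bounding the derivative.}
Let $\epsilon:=\min\{1,\gap(z)/r\}$, so that $\epsilon\le\gap(\zeta/r)$ by Assumption \ref{ass2}. Define
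$$
\Lambda_\epsilon(d):=\frac{\Lambda(\eta_0+\epsilon d)-v_0}\epsilon,\qquad
R_\epsilon(t,v):=\frac{\widetilde R(r+\epsilon t,v_0+\epsilon v)-\widetilde R(r,v_0)}\epsilon,
$$
and define $N_\epsilon$ from $\widetilde N$ in the same way.
These three mappings vanish at the origin, and their derivatives of orders $1,\ldots,q-1$ at the origin are bounded.
For $\Lambda_\epsilon$, this follows from Lemma \ref{lem:branch}(b), applied to $K_0$ at $\zeta/r$, and Cauchy's estimates.
For $R_\epsilon$ and $N_\epsilon$, it holds because $\epsilon\le1$ and $(r,v_0)$ stays in a compact subset of the set where $\widetilde R$ and $\widetilde N$ are $C^{q-1}$.

By \eqref{scaled}, the curve $d(t):=(\eta(r+\epsilon t)-\eta_0)/\epsilon$ satisfies $d(0)=0$ and
\begin{equation}\label{final}
R_\epsilon\big(t,\Lambda_\epsilon(d(t))\big)=0,\qquad\frac{\varphi(r+\epsilon t)-\varphi(r)}\epsilon=N_\epsilon\big(t,\Lambda_\epsilon(d(t))\big).
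\end{equation}
The derivative of $R_\epsilon(t,\Lambda_\epsilon(d))$ in $d$ at the origin is $\cJ R(rv_0)\cJ\Lambda(\eta_0)=\cJ(R\circ\Lambda)(\omega)$.
This is $\cJ\Phi^z(w)$ in our coordinates, so its inverse is bounded by \eqref{invbound}.
Differentiating the first identity in \eqref{final} repeatedly shows, by induction, that $d'(0),\ldots,d^{(q-1)}(0)$ are bounded.
The second identity then shows that $\epsilon^{q-2}\varphi^{(q-1)}(r)$ is bounded.
Together with \eqref{exact}, this proves \eqref{est}.

\medskip\noindent{\bf Step 3: analytic data.}
In this case $R$ and $N$ are holomorphic on a complex ball around the origin.
Hence $\widetilde R$ and $\widetilde N$ are holomorphic, with bounded first derivatives, on complex balls of a fixed radius around the points $(r,v_0)$ with $r$ small.
With Lemma \ref{lem:branch}(b), it follows that $R_\epsilon$, $N_\epsilon$ and $\Lambda_\epsilon$ are holomorphic and bounded on a fixed complex ball around the origin.

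The radius and the bound in the holomorphic implicit function theorem depend only on these bounds and on the bound for the inverse derivative.
Therefore $d(t)$, and then $N_\epsilon(t,\Lambda_\epsilon(d(t)))$, extend as bounded holomorphic functions to a disc that is independent of $w$ and $q$.
Cauchy's estimates give a constant $C_0$ with
$$
\frac{\epsilon^{q-2}\,\|\varphi^{(q-1)}(r)\|}{(q-1)!}\le C_0^{\,q}\qquad\mbox{for all }q\ge2,
$$
and \eqref{exact} completes the proof. \qed

\end{document}
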